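# Open Set Domain Adaptation without Class Priors: Optimal Bounds and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—In unsupervised open set domain adaptation (UOSDA), a classifier is trained from a labeled source domain and an unlabeled target domain that also contains unknown classes. The learning bound of Fang et al. for this problem rests on the open set difference. That term depends on the target proportion $\alpha$ of known classes, which the data do not determine, so a learner cannot minimize the bound. We replace it with the *open set ratio*, which involves no target class prior. Under the same assumptions, the resulting bound exceeds the earlier one by at most a factor $1+\bar e$, where $\bar e$ is a chosen cap on an observable source error index. This factor is optimal for prior-free bounds. A class-wise form of the bound has no discrepancy term under arbitrary label shift. We also give a randomized algorithm that attains the minimum of the earlier bound up to a second-order term without knowing $\alpha$. When the known classes do not shift, its expected risk is at most $\mathrm{OPT}+\mathrm{OPT}^2/(4(\alpha-\mathrm{OPT}))$, and the constant $1/4$ is optimal. Even for one known class, the previous prior-free guarantee was $\mathrm{OPT}\cdot\max(\alpha,1-\alpha)/\min(\alpha,1-\alpha)$. Finite-sample versions of both results are proved.

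## I. Introduction

A classifier is often used on data that differ from its training data. Unsupervised domain adaptation deals with this by combining labeled source samples with unlabeled target samples. Its classical theory [2], [3] treats the closed set case, in which both domains have the same labels. In *unsupervised open set domain adaptation* (UOSDA) [4], [5], the target has additional classes, and their samples must be labeled "unknown".

The first learning bound for UOSDA is Theorem 1 of Fang et al. [1]. Let $\alpha$ be the target probability of the known classes. For a symmetric loss with the triangle inequality, and a hypothesis space containing the constant prediction "unknown", every hypothesis $h$ satisfies

$$
\frac{R^t(h)}{\alpha}\le R^s(h)+\underbrace{\frac{R^t_u(h)}{\alpha}-R^s_u(h)}_{\text{open set difference }\Delta_o(h)}+\,2d+\Lambda. \tag{1}
$$

Here $R^s,R^t$ are the source and target risks, and $R^s_u,R^t_u$ are the risks against the label "unknown". The term $d$ is the discrepancy between the source and the known part of the target, and $\Lambda$ is their best joint risk.

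The coefficients of $d$ and $\Lambda$ in (1) cannot be lowered (Theorem 3(c)). However, two obstacles separate (1) from a learning guarantee. First, its minimizer depends on $\alpha$, which is not identifiable even from infinitely many samples [15]. Using a fixed guess can multiply the risk by a constant, however accurate the best hypothesis is. Second, a mere change in the proportions of the known classes can make $d$ large. The minimizer of (1) may then reject an entire known class, even when $\alpha$ is given.

We remove both obstacles without any identifiability assumption. Wherever a prior multiplies a source error, we replace it with a ratio of target to source acceptance. The ratio is biased, but its bias is controlled by the error of the classifier and by the shift. The replacement therefore costs a product of two small quantities.

Apart from [1], the closest work is by Mansouri and Ben-David [18]. For one known class, no shift and an unknown prior, they attain $\max(\alpha,1-\alpha)/\min(\alpha,1-\alpha)$ times the best risk $\mathrm{OPT}$. They also show that this factor is tight in the worst case. We show that the factor can be made to tend to $1$ as $\mathrm{OPT}/\alpha\to0$, and we determine the optimal next term.

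Our contributions are the following.

- We prove a bound whose minimizer depends on no target class prior (Theorem 1). It is within an optimal factor $1+\bar e$ of (1). Under a closure condition, it is also within this factor of (1) applied to the *best reweighting* of the source classes or subpopulations.
- We give an algorithm that attains the minimum of (1), with the same first-order coefficients, without knowing $\alpha$, $d$ or $\Lambda$ (Theorem 2). Its finite-sample bound has a fast rate when the risk and the shift are small.
- We prove lower bounds (Theorem 3). In particular, without shift and with $r=\mathrm{OPT}/\alpha$, the price of not knowing $\alpha$ is $(1/4+o(1))\,r^2$ in normalized risk as $r\to0$.

Section II discusses earlier work and Section III fixes notation. Section IV contains the bounds and the algorithm. Section V gives lower bounds and comparisons, and Section VI concludes. The longer proofs are in the appendices.

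## II. Related Work

**Closed Set Domain Adaptation.** Ben-David et al. [2] and Mansour et al. [3] bound the target risk through a discrepancy and a joint risk. We use their triangle inequality argument in Lemma 1. Comparing the target with a class-reweighted source is a standard response to label shift; see Tachet des Combes et al. [19]. Their weights are estimated, whereas ours occur only in the analysis.

**Positive-Unlabeled Learning.** This is UOSDA with one known class and no shift. Du Plessis et al. [16] rewrite the risk in terms of observable distributions and the prior, and study the effect of a misestimated prior. Blanchard et al. [15] show that only an upper bound on $\alpha$ is identifiable, and estimate it by an infimum of probability ratios. Step 1 of our algorithm adapts their estimator. Prior-free ratio criteria also have precedents: Lee and Liu [17] select models by squared recall divided by acceptance rate, and Chen et al. [20] use a variational objective under an irreducibility assumption. The agnostic guarantee of [18] was described above.

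**Open Set Domain Adaptation.** Zhong et al. [6] refine (1) by truncating the open set difference and using a smaller discrepancy. Pham et al. [9] extend it to heterogeneous features. Both bounds keep the open set difference, and hence $\alpha$. Other bounds use progressive pseudo-labeling [7], joint errors [8] or the $\chi^2$ divergence [10]. Under label shift, Sanderson and Scott [12] and Garg et al. [11] estimate the priors class by class under identifiability conditions. Our class-wise ratios use the same reduction without such conditions. Wald and Saria [13] and Chaudhari et al. [14] allow more general shifts when the unknown class is separable from the known ones. Their results are not comparable with ours.

## III. Preliminaries

### A. Definitions and Problem Setting

Let $\mathcal X$ be the feature space, $\mathcal Y^s=\{y_1,\dots,y_C\}$ the known labels, and $u$ the label "unknown". Labels are one-hot vectors in $\mathbb R^{C+1}$.

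**Definition 1 (Domains).** The source domain is a distribution $P$ on $\mathcal X\times\mathcal Y^s$. The target domain is a distribution on $\mathcal X\times(\mathcal Y^s\cup\{u\})$ with feature marginal $T$. It gives probability $\alpha\in(0,1]$ to the known labels, and $Q$ is its conditional distribution given a known label.

In the notation of [1], $\alpha=1-\pi^t_{C+1}$. Note that $T\ge\alpha Q_X$ as measures.

**Problem 1 (Prior-free UOSDA).** From $n^s$ i.i.d. samples of $P$ and $n^t$ i.i.d. samples of $T$, find a classifier with small target risk. No target class prior is supplied.

### B. Concepts and Notations

We write $\mu[f]=\int f\,d\mu$, and $v^+,v^-$ for the positive and negative parts of $v$. Hats denote empirical quantities or outputs of a learner. We assume that all functions are measurable, that the risks and shift terms are finite, and that minima written "min" are attained.

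*1) Risks:* The space $\mathcal H$ consists of functions $h:\mathcal X\to\mathbb R^{C+1}$. The loss $\ell\ge0$ is symmetric and satisfies the triangle inequality. Abbreviating $\ell(h(x),y)$ to $\ell(h,y)$, put

$$
R^s(h)=P[\ell(h,y)],\qquad R^s_u(h)=P[\ell(h,u)],\qquad R^t_u(h)=T[\ell(h,u)].
$$

The target risk is $R^t(h)$, and $\mathrm{OPT}=\min_{\mathcal H}R^t$. Whenever the zero-one loss is used, hypotheses are label-valued.

*2) Cells:* The following notion covers the marginal and class-wise cases together.

**Definition 2 (Cell structure).** A cell structure consists of a partition $E_1,\dots,E_m$ of $\mathcal X\times\mathcal Y^s$ with $P(E_j)>0$, and functions $\phi_j(x,z)\ge0$ such that, for every prediction $z$,

$$
\sum_j\phi_j(x,z)=\ell(z,u),\qquad \phi_j(x,z)\ge\ell(z,u)-\ell(z,y)\ \text{ for }(x,y)\in E_j. \tag{2}
$$

There are three basic examples.

- *One cell*, for any loss: $\phi_1=\ell(z,u)$. This is the setting of [1].
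- *Region cells*, for any loss: $E_j=\mathcal X_j\times\mathcal Y^s$ and $\phi_j=\ell(z,u)\mathbf 1[x\in\mathcal X_j]$.
- *Class cells*, for the zero-one loss: $E_j=\mathcal X\times\{y_j\}$ and $\phi_j=\mathbf 1[z=y_j]$.

We call $\mathcal H$ *closed under rejection* if $u\in\mathcal H$ and, for each $h\in\mathcal H$ and nonempty $J\subseteq\{1,\dots,m\}$, some $h'\in\mathcal H$ satisfies $\ell(h'(x),u)=\sum_{j\in J}\phi_j(x,h(x))$ for all $x$. For one cell, this is just the assumption $u\in\mathcal H$ of [1]. For class cells, it holds if any set of predicted labels can be changed to $u$.

Let $P_j=P(\cdot\mid E_j)$, and define the observable quantities

$$
a_j(h)=T[\phi_j(x,h(x))],\qquad A_j(h)=P_j[\phi_j(x,h(x))],
$$

$$
N_j(h)=P_j[\ell(h,y)+\ell(y,u)-\ell(h,u)].
$$

The triangle inequality gives $0\le N_j(h)\le2P_j[\ell(h,y)]$.

*3) Shift terms:* For a probability vector $w$, let $P_w=\sum_jw_jP_j$ and $\kappa_w=P_w[\ell(y,u)]$. Define

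$$
d_w=\sup_{h,h'\in\mathcal H}\big|(Q-P_w)[\ell(h,h')]\big|,\qquad \Lambda_w=\inf_{h\in\mathcal H}(Q+P_w)[\ell(h,y)],
$$

$$
B_w(h)=\frac{R^t_u(h)}{\alpha}+P_w[\ell(h,y)-\ell(h,u)].
$$

When $w_j=P(E_j)$, these are the quantities $d$, $\Lambda$ and $R^s(h)+\Delta_o(h)$ of (1). Our results use two finer shift terms:

$$
\sigma_w=\sup_{h\in\mathcal H}(Q-P_w)[\ell(h,y)-\ell(h,u)],\qquad
\eta_w=\sup_{h\in\mathcal H}\sum_j\Big(w_jA_j(h)-\frac{a_j(h)}\alpha\Big)^+.
$$

The next lemma is essentially the argument of [1], applied to $P_w$. For one cell, its bound on $\eta_w$ is the inequality $\Delta_o\ge-d$ noted in [6].

**Lemma 1.** For all $h\in\mathcal H$ and all $w$,

$$
R^t(h)/\alpha\le B_w(h)+\sigma_w. \tag{3}
$$

If $Q=P_w$, then $\sigma_w=\eta_w=0$ and (3) is an equality. If $\mathcal H$ is closed under rejection, then $\sigma_w\le2d_w+\Lambda_w$ and $\eta_w\le d_w$.

*Proof.* Unknown target points contribute equally to $R^t$ and $R^t_u$. Hence

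$$
R^t(h)=R^t_u(h)+\alpha Q[\ell(h,y)-\ell(h,u)].
$$

This gives (3), with equality and $\sigma_w=0$ when $Q=P_w$.

For any $h'\in\mathcal H$, two applications of the triangle inequality give

$$
(Q-P_w)[\ell(h,y)]\le(Q-P_w)[\ell(h,h')]+(Q+P_w)[\ell(h',y)].
$$

So the left side is at most $d_w+\Lambda_w$. If $u\in\mathcal H$, then also $(P_w-Q)[\ell(h,u)]\le d_w$. Adding the two bounds gives $\sigma_w\le2d_w+\Lambda_w$.

Finally, fix $h$. Let $J$ index the positive terms in the sum defining $\eta_w$, and let $\phi_J=\sum_{j\in J}\phi_j(x,h(x))$. Since $w_jP_j\le P_w$ and $T\ge\alpha Q_X$, that sum is at most $(P_w-Q)[\phi_J]$. This is zero if $Q=P_w$, and at most $d_w$ under closure. ∎

## IV. Proposed Algorithm

### A. Main Theoretical Result and Open Set Ratio

**Definition 3 (Open set ratio).** Suppose that all $A_j(h)>0$, and put $e_j(h)=N_j(h)/A_j(h)$. The *open set ratio* and the *source error index* of $h$ are

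$$
\Phi(h)=\sum_{j=1}^m\big(1+e_j(h)\big)a_j(h),\qquad e(h)=\max_je_j(h).
$$

If some $A_j(h)=0$, both are $+\infty$.

Both quantities depend only on $P$ and $T$. For the zero-one loss, one cell and class cells give, respectively,

$$
\Phi(h)=\big(1+R^s(h)\big)\frac{R^t_u(h)}{R^s_u(h)},\qquad
\Phi(h)=\sum_{j=1}^C\big(1+P_j(h=u)\big)\frac{T(h=y_j)}{P_j(h=y_j)}.
$$

In these two cases $A_j\ge1-P_j(h\ne y)$. Therefore

$$
e(h)\le\frac{2\rho}{1-\rho}\quad\text{whenever }\max_jP_j(h\ne y)\le\rho<1. \tag{4}
$$

**Theorem 1.** Fix a cell structure and $\bar e\ge0$, and define the constant $K=\inf_w(\sigma_w+\bar e\eta_w-\kappa_w)$. Every $h\in\mathcal H$ with $e(h)\le\bar e$ satisfies

$$
\frac{R^t(h)}{\alpha}\le\frac{\Phi(h)}{\alpha}+K
\le\inf_w\Big\{\big(1+e(h)\big)B_w(h)+\sigma_w+\big(e(h)+\bar e\big)\eta_w\Big\}. \tag{5}
$$

If $\mathcal H$ is closed under rejection, then moreover

$$
\begin{aligned}
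\frac{\Phi(h)}{\alpha}+K&\le\inf_w\Big\{(1+\bar e)\big(B_w(h)+2d_w\big)+\Lambda_w\Big\}\\
&\le(1+\bar e)\big(R^s(h)+\Delta_o(h)+2d\big)+\Lambda.
\end{aligned}\tag{6}
$$

*Proof.* Fix $h$ and $w$, and omit $h$ from the notation. Let $\Delta_j=a_j/\alpha-w_jA_j$ be the open set difference of cell $j$. By the first part of (2),

$$
B_w=\sum_j\frac{a_j}{\alpha}+\sum_jw_jN_j-\kappa_w.
$$

Since $N_j=e_jA_j$, it follows that

$$
\frac\Phi\alpha-\kappa_w=B_w+\sum_je_j\Delta_j. \tag{7}
$$

By the definition of $\eta_w$, we have $\sum_j\Delta_j^-\le\eta_w$. The second part of (2) gives $A_j\ge P_j[\ell(h,u)-\ell(h,y)]$, so $\sum_j\Delta_j\le B_w$. Consequently

$$
0\le\sum_j\Delta_j^+=\sum_j\Delta_j+\sum_j\Delta_j^-\le B_w+\eta_w.
$$

Thus, for any numbers $0\le\lambda_j\le\lambda$,

$$
-\lambda\eta_w\le\sum_j\lambda_j\Delta_j\le\lambda(B_w+\eta_w). \tag{8}
$$

Take $\lambda_j=e_j$ and $\lambda=e(h)\le\bar e$. Combining (3), (7) and (8) yields

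$$
\frac{R^t}{\alpha}\le\frac\Phi\alpha-\kappa_w+\sigma_w+\bar e\eta_w
\le B_w+e(h)(B_w+\eta_w)+\sigma_w+\bar e\eta_w. \tag{9}
$$

Taking the infimum over $w$ proves (5).

Because $B_w+\eta_w\ge0$, we may replace $e(h)$ by $\bar e$ on the right of (9). Lemma 1 then gives the first line of (6), and the choice $w_j=P(E_j)$ gives the second. ∎

**Remark 1.** The constant $K$ does not depend on $h$. Minimizing the new bound therefore means minimizing the observable function $\Phi$ over the observable set $\{h:e(h)\le\bar e\}$. The same minimizer competes with (1) for every prior and, under closure, for every reweighting. For one cell, the assumptions are exactly those of [1].

**Corollary 1.1 (Label and subpopulation shift).** Suppose that $Q=P_w$ for some unknown $w$. The distribution of the unknown class is arbitrary. Then, whenever $e(h)<\infty$,

$$
R^t(h)\le\Phi(h)-\alpha\kappa_w\le\big(1+e(h)\big)R^t(h).
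$$

In particular, use class cells, and let $\alpha_{\min}=\min_j\alpha w_j$ be the smallest target prior of a known class. If $\mathrm{OPT}<\alpha_{\min}$, then any minimizer $\hat h$ of $\Phi$ over $\mathcal H$ satisfies

$$
R^t(\hat h)\le\mathrm{OPT}+\frac{2\,\mathrm{OPT}^2}{\alpha_{\min}-\mathrm{OPT}}.
$$

*Proof.* The first claim is (9) with $\sigma_w=\eta_w=0$ and $B_w=R^t/\alpha$. For an optimal $h^*$, it gives $R^t(\hat h)\le(1+e(h^*))\mathrm{OPT}$. Since $\alpha w_jP_j(h^*\ne y)\le\mathrm{OPT}$, we can apply (4) with $\rho=\mathrm{OPT}/\alpha_{\min}$. ∎

For the finite-sample statements, use the zero-one loss, and let $\mathcal H$ have Natarajan dimension at most $V$, where $V\ge1$. For $\delta\in(0,1)$, put

$$
L=V\log\big(2(C+1)\max(n^s,n^t)\big)+m+\log(1/\delta).
$$

The symbols $c_0,c_1$ denote positive absolute constants.

**Corollary 1.2.** Use one cell or class cells, and condition on the numbers $n_j\ge1$ of source samples in the cells. With probability at least $1-\delta$, for all $w$ and all $h$ with $\hat e(h)\le\bar e$,

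$$
\begin{aligned}
\frac{R^t(h)}\alpha&\le\frac{\hat\Phi(h)}\alpha-1+\sigma_w+\bar e\eta_w+\zeta_w\\
&\le\big(1+\hat e(h)\big)B_w(h)+\sigma_w+\big(\hat e(h)+\bar e\big)\eta_w+2\zeta_w,
\end{aligned}
$$

where $\zeta_w=c_1(1+\bar e)\big(\alpha^{-1}\sqrt{L/n^t}+\sum_jw_j\sqrt{L/n_j}\big)$.

*Proof.* See Appendix B. ∎

### B. Algorithm

We now return to one cell and a general loss, and obtain the best second-order constant by randomizing the prior. Drop the subscript $w$, so that $B=R^s+\Delta_o$. Assume $P[\ell(y,u)]>0$, and rescale $\ell$ so that this observable number is $1$. It is already $1$ for the zero-one loss. Put

$$
a(h)=R^t_u(h),\qquad s(h)=\tfrac12\big(1+R^s_u(h)-R^s(h)\big),\qquad r=\min_{h\in\mathcal H}B(h).
$$

The smallest value of the right side of (1) is $r+2d+\Lambda$.

The three triangle inequalities among $h(x)$, $y$ and $u$ give $s\ge0$, $s\le1$ and $s\le R^s_u$. Together with the definition of $\eta$, this shows that

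$$
B=1-2s+a/\alpha,\qquad 0\le s\le1,\qquad a\ge0,\qquad a/\alpha\ge s-\eta. \tag{10}
$$

> **Algorithm 1: Randomized Prior Minimization**
>
> **Input:** the functions $s$ and $a$; a threshold $\tau\in[0,1)$, by default $1/2$.
>
> 1. Let $\mathcal H_\tau=\{h:s(h)>\tau\}$ and $\bar\alpha=\inf_{\mathcal H_\tau}a/s$.
> 2. On $\mathcal H_\tau$, define the nonnegative functions $\nu=1-s$ and $f=a/\bar\alpha-s$.
> 3. Compute $\varepsilon=\min_{\mathcal H_\tau}(\nu+f)$ and $b=2\varepsilon/(1-\varepsilon)$.
> 4. Draw $U$ uniformly from $[-b,b]$, and set $Z=U^+$.
>
> **Output:** a minimizer $\hat h$ of $\nu+(1+Z)f$ over $\mathcal H_\tau$.

The last step amounts to minimizing the right side of (1) over $\mathcal H_\tau$, with $\alpha$ replaced by $\bar\alpha(2+Z)/(2+2Z)$.

Define

$$
\Psi(r,\gamma)=\frac{(r+5\gamma)^2}{4(1-r-2\gamma)}.
$$

**Theorem 2.** Let $\gamma=\eta/\tau$. If $\eta=0$, we also allow $\tau=0$ and set $\gamma=0$. Suppose that $r+\eta<1-\tau$ and $r+2\gamma<1$. Then Algorithm 1 is well defined, and

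$$
\mathbb E\,R^t(\hat h)/\alpha\le r+\sigma+\Psi(r,\gamma). \tag{11}
$$

If $u\in\mathcal H$, $\tau=1/2$ and $r+4d<1/2$, then

$$
\frac{\mathbb E\,R^t(\hat h)}\alpha\le\underbrace{r+2d+\Lambda}_{\text{minimum of (1)}}+\frac{(r+10d)^2}{4(1-r-4d)}. \tag{12}
$$

If $Q=P$, $\tau=0$ and $\mathrm{OPT}<\alpha$, then

$$
\mathbb E\,R^t(\hat h)\le\mathrm{OPT}+\frac{\mathrm{OPT}^2}{4(\alpha-\mathrm{OPT})}. \tag{13}
$$

*Proof.* Lemma 2 in Appendix A derives $\mathbb E B(\hat h)\le r+\Psi(r,\gamma)$ from (10) alone. Together with (3), this gives (11). If $u\in\mathcal H$, Lemma 1 shows that (10) holds with $d$ in place of $\eta$, and that $\sigma\le2d+\Lambda$. Applying Lemma 2 with $d$ gives (12). If $Q=P$, then $\sigma=\eta=0$ and $r=\mathrm{OPT}/\alpha$, which gives (13). ∎

### C. Training

Given samples, we run Algorithm 1 on the empirical functions $\hat s$ and $\hat a$. Since the algorithm takes no prior as input, it can be analyzed at the realized fraction of known target samples. This cancels the leading fluctuation of the empirical open set difference.

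**Corollary 2.1.** Use the zero-one loss and $\tau=1/2$, and assume $r+4\eta\le1/3$. Put

$$
q=|r|+\eta+|\sigma|,\qquad \xi=\frac{L}{\min(n^s,\alpha n^t)}.
$$

If $\xi\le c_0$, then with probability at least $1-\delta$ over the samples,

$$
\mathbb E_Z\,R^t(\hat h)/\alpha\le r+\sigma+\Psi(r,2\eta)+c_1\big(\sqrt{q\xi}+\xi\big).
$$

*Proof.* See Appendix B. ∎

The sampling term in [1, Corollary 1.1] has order $\sqrt{V/n^s}+\alpha^{-1}\sqrt{V/n^t}$, up to logarithms. Ours has $\alpha n^t$ in place of $\alpha^2n^t$. It also improves from order $\sqrt\xi$ to order $\xi$ as $q\to0$.

## V. Lower Bounds and Evaluations

### A. Optimality

All examples use the zero-one loss and have $u\in\mathcal H$. A classifier *accepts* a point if it predicts a known label there.

**Theorem 3.**

(a) *The factor in Theorem 1 is optimal.* For each $\bar e>0$, there is a family of problems, one for each $\alpha\in(0,1]$, with common $P,T,\mathcal H$ and with $Q=P$ and $d=\Lambda=0$, for which the following holds. If a function $F$ on $\mathcal H$ and constants $K_\alpha$ satisfy

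$$
R^t(h)\le F(h)+K_\alpha\le\lambda R^t(h)
$$

for all $\alpha$ and all $h$ with $e(h)\le\bar e$, then $\lambda\ge1+\bar e$.

(b) *The constant $1/4$ in Theorem 2 is optimal.* Let $\alpha_0\in(0,1)$ and $p\in(0,1/6)$ satisfy $\alpha_0(1+p)\le1$. There are two problems with common $P,T,\mathcal H$, with priors $\alpha_0$ and $\alpha_0/(1+2p)$, and with $Q=P$, $d=\Lambda=0$ and $0<r\le3p$, such that every learner has

$$
\mathbb E\,R^t(\hat h)/\alpha\ge r+r^2/4
$$

on at least one of them. The learner may randomize, predict outside $\mathcal H$, and know $P$ and $T$ exactly.

(c) *The first-order coefficients are optimal.* For any values $d,\Lambda\in[0,1/4]$, there is a problem with these values and $r=0$ in which every classifier has $R^t/\alpha\ge2d+\Lambda$.

*Proof.* In (a) and (b), take $C=1$ and $Q=P$, and let $P_X$ put masses $1-p$ and $p$ on points $x_1$ and $x_2$. Let $\mathcal H=\{u,h_0,h_1\}$, where $h_0$ accepts only $x_1$ and $h_1$ accepts exactly $x_1$ and $x_2$. The unknown class has measure $T-\alpha P_X$, which is nonnegative in each case below. Then $d=\Lambda=0$, and (1) is an equality.

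(a) Take $T=P_X$ and $p=\bar e/(2+\bar e)$. Then $e(h_1)=0$ and $e(h_0)=2p/(1-p)=\bar e$. Moreover,

$$
R^t(h_1)=1-\alpha,\qquad R^t(h_0)=\alpha p+(1-\alpha)(1-p).
$$

At $\alpha=1$ we get $F(h_1)+K_1=0$, and hence $F(h_0)-F(h_1)\ge p$. So, for every $\alpha$,

$$
\lambda R^t(h_0)\ge F(h_0)+K_\alpha\ge p+F(h_1)+K_\alpha\ge p+1-\alpha.
$$

Letting $\alpha\to0$ gives $\lambda\ge(1+p)/(1-p)=1+\bar e$.

(b) Let $T(x_1)=\alpha_0(1-p)$ and $T(x_2)=\alpha_0(2p-p^2)$, and put the remaining mass on a third point $x_3$. Every classifier satisfies

$$
R^t(h)/\alpha=1+\sum_{x\text{ accepted}}\big(T(x)/\alpha-2P_X(x)\big).
$$

In both problems, the summand is negative at $x_1$ and positive at $x_3$. At $x_2$, it equals $-p^2$ in the first problem and $3p^2-2p^3$ in the second. Thus $h_1$ and $h_0$, respectively, are optimal among all classifiers, with $r_1=p-p^2$ and $r_2=3p-2p^2$.

The learner rejects $x_2$ with the same probability in both problems. If this probability is at least $1/4$, its excess in the first problem is at least $p^2/4\ge r_1^2/4$. Otherwise, its excess in the second is at least $\frac34pr_2\ge r_2^2/4$.

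(c) Let $C=2$, $\alpha=1/2$ and $\mathcal X=\{x_1,x_2\}$, and let $P$ be the point mass at $(x_1,y_1)$. The target masses, divided by $\alpha$, are:

| | $y_1$ | $y_2$ | $u$ |
|---|---|---|---|
| $x_1$ | $1-d-\Lambda$ | $\Lambda$ | $d$ |
| $x_2$ | $d$ | $0$ | $1-d$ |

Let $\mathcal H$ consist of the constants $u$ and $y_1$ and the classifier $h$ with $h(x_1)=y_1$ and $h(x_2)=u$. The discrepancy is $d$. The best joint risk is $\Lambda$, attained by the constant $y_1$. Also $B(h)=0$ and $B(u)=B(y_1)=1$, so $r=0$. Every classifier has normalized error at least $d+\Lambda$ at $x_1$ and at least $d$ at $x_2$. ∎

### B. Comparison with Baselines

*1) Minimizing (1) with the true prior:* Place two known classes and the unknown class at three distinct points, and let $\mathcal H$ contain all classifiers. Let the known classes have proportions $(0.1,0.9)$ under $P$ and $(0.9,0.1)$ under $Q$, with $\alpha=1/2$. Then $d=0.8$ and $\Lambda=0$.

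In $R^s+\Delta_o$, the first class contributes $0.8$ if labeled correctly and $0.1$ if rejected. The second contributes $-0.8$ if labeled correctly. So the minimizer of (1) rejects the first class, and both its bound and its normalized risk equal $0.9$. By Corollary 1.1, the minimizer of the class-wise open set ratio has bound and risk equal to $0$.

*2) Minimizing (1) with a fixed guess $\beta>\alpha/2$ for the prior:* Use $P$, $Q$ and $\mathcal H$ from Theorem 3(b), with $T(x_1)=\alpha(1-p)$ and $T(x_2)=\alpha(p+p')$. Then $R^t(h_0)=\alpha p$ and $R^t(h_1)=\alpha p'$. The rule switches between $h_0$ and $h_1$ at $p'/p=(2\beta-\alpha)/\alpha$. Its approximation ratio can therefore approach

$$
\max\Big\{\frac{2\beta-\alpha}{\alpha},\frac{\alpha}{2\beta-\alpha}\Big\}
$$

for arbitrarily small $\mathrm{OPT}$. At $\beta=1/2$, this is the factor of [18].

In contrast, (13) gives the factor $1+r/(4(1-r))$. This is smaller than the factor of [18] for every $\alpha\ne1/2$ once $r$ is small. For $\alpha=0.9$ and $\mathrm{OPT}=0.05$, the two guarantees are $0.45$ and less than $0.0508$. There is no conflict with the worst-case tightness in [18], because (13) becomes vacuous as $\mathrm{OPT}\to\alpha$.

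## VI. Conclusion and Future Work

The class prior can be removed from the part of the open set bound that a learner must minimize, at a second-order cost. The open set ratio does this with the optimal factor and also absorbs label shift. Randomizing the prior attains the optimal second-order constant $1/4$.

Some limitations remain. As in [1], the residual shift terms cannot be estimated without target labels. The algorithms assume exact minimization over $\mathcal H$, and we have not tested them experimentally. We have not determined the optimal second-order constant for more than one cell, or the exact price of an unknown prior when $r$ is not small.

## Appendix A: Analysis of Algorithm 1

**Lemma 2.** Let $s,a,B$ be any functions on $\mathcal H$ that satisfy (10) for some $\alpha>0$ and $\eta\ge0$. Put $r=\min B$ and $\gamma=\eta/\tau$, with the convention of Theorem 2. If $r+\eta<1-\tau$ and $r+2\gamma<1$, then Algorithm 1 is well defined and $\mathbb E B(\hat h)\le r+\Psi(r,\gamma)$.

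*Proof.* **Step 1: a change of variables.** By (10), $B\ge1-s-\eta$. Hence $r\ge-\eta\ge-\gamma$, and so $\gamma\le r+2\gamma<1$. A minimizer $h^*$ of $B$ has $s(h^*)\ge1-r-\eta>\tau$, so $h^*\in\mathcal H_\tau$.

On $\mathcal H_\tau$ we have $a/s\ge\alpha(1-\gamma)>0$. Since $r<1$, we also have $a(h^*)/s(h^*)<2\alpha$. Thus $\bar\alpha>0$, and $c:=\bar\alpha/\alpha-1$ lies in $[-\gamma,1)$.

Some $h\in\mathcal H_\tau$ has $a/s<2\bar\alpha$, and for that $h$ we have $\nu+f=1-2s+a/\bar\alpha<1$. So $0\le\varepsilon<1$, and the algorithm is well defined.

Substituting $a/\alpha=(1+c)(f+1-\nu)$ into $B$ gives

$$
B=c+(1-c)\nu+(1+c)f\qquad\text{on }\mathcal H_\tau. \tag{14}
$$

**Step 2: regret against any weight.** For $t\ge0$, let $G(t)=\min_{\mathcal H_\tau}(\nu+(1+t)f)$. We claim that, for every $t^*\ge0$,

$$
\mathbb E\big[\nu(\hat h)+(1+t^*)f(\hat h)\big]-G(t^*)\le\frac{(1-\varepsilon)(t^*+b)^2}{16}. \tag{15}
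$$

Let $f_t$ be the value of $f$ at the minimizer chosen for the parameter $t$. For $t<t'$, optimality at $t$ and at $t'$ gives

$$
(t'-t)f_{t'}\le G(t')-G(t)\le(t'-t)f_t.
$$

Therefore $f_t$ is nonincreasing, $0\le f_t\le f_0\le\varepsilon$, and $G(t')-G(t)=\int_t^{t'}f_v\,dv$. With oriented integrals, the left side of (15) equals

$$
\mathbb E\big[G(Z)+(t^*-Z)f_Z-G(t^*)\big]=\mathbb E\int_Z^{t^*}(f_Z-f_v)\,dv. \tag{16}
$$

If $\varepsilon=0$, this is zero and (15) holds. Otherwise, write $f_v=\int_0^\varepsilon\mathbf 1[f_v>\lambda]\,d\lambda$.

Fix $\lambda$. The set $I=\{v\ge0:f_v>\lambda\}$ is an initial interval. Let $\theta\in[0,\infty]$ be its right endpoint, with $\theta=0$ if $I$ is empty. This level contributes to (16) the expectation of

$$
D=\int_Z^{t^*}\big(\mathbf 1_I(Z)-\mathbf 1_I(v)\big)\,dv=
\begin{cases}(t^*-\theta)^+,&Z\in I,\\ (\theta-t^*)^+,&Z\notin I.\end{cases}
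$$

If $\theta=\infty$, then $D=0$. If $\theta\le t^*$, then

$$
\mathbb E D\le(t^*-\theta)\Pr(Z\le\theta)\le\frac{(t^*-\theta)(b+\theta)}{2b}\le\frac{(t^*+b)^2}{8b}.
$$

If $t^*<\theta<\infty$, then

$$
\mathbb E D\le\theta\Pr(Z\ge\theta)=\frac{\theta(b-\theta)^+}{2b}\le\frac b8\le\frac{(t^*+b)^2}{8b}.
$$

Integrating over $\lambda\in[0,\varepsilon]$ and using $\varepsilon/b=(1-\varepsilon)/2$ proves (15).

**Step 3: the case $c\ge0$.** Take $t^*=2c/(1-c)$. By (14), $B=c+(1-c)(\nu+(1+t^*)f)$. Hence

$$
r=c+(1-c)G(t^*)\ge r_0:=c+\varepsilon-c\varepsilon.
$$

Multiplying (15) by $1-c$ gives

$$
\mathbb E B(\hat h)-r\le\frac{(1-c)(1-\varepsilon)}4\Big(\frac c{1-c}+\frac\varepsilon{1-\varepsilon}\Big)^2
=\frac{(c+\varepsilon-2c\varepsilon)^2}{4(1-r_0)}.
$$

Since $0\le c+\varepsilon-2c\varepsilon\le r_0\le r$, the right side is at most $r^2/(4(1-r))\le\Psi(r,\gamma)$.

**Step 4: the case $c<0$.** Put $g=-c\in(0,\gamma]$ and $v=r+g$. By (14),

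$$
(1-g)(\nu+f)\le B+g\le(1+g)(\nu+f).
$$

The left inequality gives $0\le\varepsilon\le v/(1-g)$. The last quantity is below $1$, because $r+2g<1$.

With $t^*=0$, (15) reads

$$
\mathbb E\big[\nu(\hat h)+f(\hat h)\big]\le\varepsilon+\frac{\varepsilon^2}{4(1-\varepsilon)}.
$$

The right side increases with $\varepsilon$, so we may substitute $v/(1-g)$ for $\varepsilon$. This gives

$$
\begin{aligned}
\mathbb E B(\hat h)-r&\le\frac{2gv}{1-g}+\frac{(1+g)v^2}{4(1-g)(1-g-v)}\\
&=\frac{8g(1-g)v+(1-7g)v^2}{4(1-g)(1-g-v)}\\
&\le\frac{(v+4g)^2}{4(1-g-v)}=\Psi(r,g).
\end{aligned}
$$

Finally, $r+5g\ge0$ and $g\le\gamma$ imply $\Psi(r,g)\le\Psi(r,\gamma)$. ∎

## Appendix B: Finite-Sample Bounds

All constants hidden by $O(\cdot)$ are absolute. We use two published facts.

*Relative deviations* [21, Theorem 5.1]. Suppose that a class of events has at most $\Pi$ traces on any $2k$ points, and let $\rho=(\log\Pi+\log(4/\delta))/k$. For $k$ i.i.d. samples from $\mu$, each of the inequalities

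$$
\mu(F)-\hat\mu(F)\le2\sqrt{\rho\,\mu(F)},\qquad \hat\mu(F)-\mu(F)\le2\sqrt{\rho\,\hat\mu(F)}
$$

holds for all events $F$ in the class with probability at least $1-\delta$. Together they imply $|\hat\mu(F)-\mu(F)|\le2\sqrt{\rho\,\mu(F)}+4\rho$.

*Natarajan's lemma* [22, Lemma 29.4]. The space $\mathcal H$ induces at most $k^V(C+1)^{2V}$ labelings of $k$ points.

For the analysis, give the target samples their hidden labels. For each $h$, consider the events $\{\sum_{j\in J}\phi_j(x,h(x))=1\}$ for $J\subseteq\{1,\dots,m\}$, together with

$$
\{h\ne y\},\quad\{h=u\},\quad\{y\ne u\},\quad\{h\ne u,\,y=u\},\quad\{h=u,\,y\ne u\}.
$$

As $h$ varies, these events have at most $(2^m+5)(2k)^V(C+1)^{2V}$ traces on $2k$ points. Take a union bound over the target sample and the $m$ source subsamples. With probability at least $1-\delta$, all these events satisfy

$$
|\hat\mu(F)-\mu(F)|=O\big(\sqrt{\mu(F)L/k}+L/k\big), \tag{17}
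$$

where $\mu$ and $k$ are the distribution and size of the sample concerned. Since a deviation is at most $1$, it is also $O(\sqrt{L/k})$. We work on this event.

**Proof of Corollary 1.2.** Here $\kappa_w=1$ and $N_j=P_j(h\ne y)+P_j(h=u)$. By (17),

$$
|\hat A_j-A_j|+|\hat N_j-N_j|=O\big(\sqrt{L/n_j}\big).
$$

Apply (17) also with $J=\{j:\hat a_j\ge a_j\}$ and with its complement. This gives $\sum_j|\hat a_j-a_j|=O(\sqrt{L/n^t})$.

Identity (7) is algebraic, so it also holds with $\hat a_j,\hat A_j,\hat N_j$ and the same $\alpha$ and $w$. Since $0\le\hat e_j\le\bar e$, we obtain

$$
\Big|\frac{\hat\Phi}\alpha-1-B_w-\sum_j\hat e_j\Delta_j\Big|\le\zeta_w.
$$

Both claims now follow from (3) and from (8) with $\lambda_j=\hat e_j$ and $\lambda=\hat e(h)$. ∎

**Proof of Corollary 2.1.** From $r\ge-\eta$ and $r+4\eta\le1/3$, we get $\eta\le1/9$ and $|r|\le1/3$. Also $|\sigma|\le2$, so $q\le3$.

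Define $W(h)=B(h)+\eta+|\sigma|$, and write $\nu=1-s$ on all of $\mathcal H$. By (10) and (3),

$$
\nu(h)\le W(h),\qquad R^t(h)/\alpha\le W(h).
$$

Let $\hat\alpha$ be the fraction of target samples whose hidden label is known. Since $L/n^t\le\alpha\xi$, (17) gives $\hat\alpha/\alpha=1+O(\sqrt\xi)$. For small $c_0$, we therefore have $\hat\alpha\ge\alpha/2$. Put $\hat B=1-2\hat s+\hat a/\hat\alpha$.

*Comparing $\hat B$ with $B$.* We have

$$
B=2\nu+\frac{a-\alpha}\alpha,\qquad 2\nu=P(h\ne y)+P(h=u).
$$

Moreover, $a-\alpha$ is the target probability of $\{h\ne u,y=u\}$ minus that of $\{h=u,y\ne u\}$. Each of these probabilities is at most $R^t(h)\le\alpha W(h)$. The same identities hold empirically, with $\hat\alpha$ in place of $\alpha$. So (17) gives, for all $h$,

$$
|\hat B-B|=O\big(\sqrt{\xi W}+\xi+\sqrt\xi\,W\big). \tag{18}
$$

At a minimizer of $B$ we have $W\le q\le3$. Hence $\hat r:=\min\hat B\le r'$ for some $r'=r+O(\sqrt{q\xi}+\xi)$.

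*Applying Lemma 2.* By (17), $\hat a/\alpha\ge a/\alpha-O(\sqrt{\xi a/\alpha}+\xi)$. For small $c_0$, this lower bound increases with $a/\alpha$ on $[1,\infty)$. Therefore

$$
\hat a/\hat\alpha\ge\min(a/\alpha,1)-O(\sqrt\xi)\ge s-\eta-O(\sqrt\xi)\ge\hat s-\eta',
$$

where $\eta'=\eta+O(\sqrt\xi)$ does not depend on $h$. Thus $\hat s,\hat a,\hat B$ satisfy (10) with $\hat\alpha$ and $\eta'$.

For small $c_0$ we have $r'+4\eta'\le0.4$, so Lemma 2 applies with $\tau=1/2$. Since $-\eta'\le\hat r\le r'$, and $\Psi(\cdot,2\eta')$ increases on this range,

$$
\mathbb E_Z\hat B(\hat h)\le r'+\Psi(r',2\eta')\le r+\Psi(r,2\eta)+O\big(\sqrt{q\xi}+\xi\big). \tag{19}
$$

For the last step, note that $r+10\eta=O(q)$, that both arguments of $\Psi$ change by $O(\sqrt\xi)$, and that its denominator stays bounded away from zero. So $\Psi$ changes by $O(q\sqrt\xi+\xi)$.

*Returning to the population.* For small $c_0$, the right side of (18) is at most $W/2+O(\xi)$. Hence $W\le2(\hat B+q)+O(\xi)$ for every $h$, and (19) gives $\mathbb E_ZW(\hat h)=O(q+\xi)$. By (18) and Jensen's inequality,

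$$
\mathbb E_ZB(\hat h)\le\mathbb E_Z\hat B(\hat h)+O\big(\sqrt{q\xi}+\xi\big).
$$

Combining this with (19) and (3) completes the proof. ∎

## References

[1] Z. Fang, J. Lu, F. Liu, J. Xuan, and G. Zhang, "Open set domain adaptation: Theoretical bound and algorithm," *IEEE Trans. Neural Netw. Learn. Syst.*, 2021. arXiv:1907.08375.

[2] S. Ben-David, J. Blitzer, K. Crammer, and F. Pereira, "Analysis of representations for domain adaptation," *NeurIPS*, 2006.

[3] Y. Mansour, M. Mohri, and A. Rostamizadeh, "Domain adaptation: Learning bounds and algorithms," *COLT*, 2009.

[4] P. Panareda Busto and J. Gall, "Open set domain adaptation," *ICCV*, 2017.

[5] K. Saito, S. Yamamoto, Y. Ushiku, and T. Harada, "Open set domain adaptation by backpropagation," *ECCV*, 2018.

[6] L. Zhong, Z. Fang, F. Liu, B. Yuan, G. Zhang, and J. Lu, "Bridging the theoretical bound and deep algorithms for open set domain adaptation," arXiv:2006.13022, 2020.

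[7] Y. Luo, Z. Wang, Z. Huang, and M. Baktashmotlagh, "Progressive graph learning for open-set domain adaptation," *ICML*, 2020.

[8] D. Zhang, T. Westfechtel, and T. Harada, "Open-set domain adaptation via joint error based multi-class positive and unlabeled learning," *ECCV*, 2024.

[9] T.-H. Pham, Y. Wang, C. Yin, X. Zhang, and P. Zhang, "Open-set heterogeneous domain adaptation: Theoretical analysis and algorithm," *AAAI*, 2025. arXiv:2412.13036.

[10] S. Li, H. Pu, M. Xie, Y. Xiang, and X. Yang, "Joint distribution alignment for universal domain adaptation," arXiv:2608.24429, 2026.

[11] S. Garg, S. Balakrishnan, and Z. C. Lipton, "Domain adaptation under open set label shift," *NeurIPS*, 2022. arXiv:2207.13048.

[12] T. Sanderson and C. Scott, "Class proportion estimation with application to multiclass anomaly rejection," *AISTATS*, 2014.

[13] Y. Wald and S. Saria, "Birds of an odd feather: Guaranteed out-of-distribution (OOD) novel category detection," *UAI*, 2023.

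[14] S. Chaudhari, Y. Wald, and S. Saria, "Open-set domain adaptation under background distribution shift: Challenges and a provably efficient solution," *Trans. Mach. Learn. Res.*, 2026. arXiv:2512.01152.

[15] G. Blanchard, G. Lee, and C. Scott, "Semi-supervised novelty detection," *J. Mach. Learn. Res.*, vol. 11, 2010.

[16] M. C. du Plessis, G. Niu, and M. Sugiyama, "Analysis of learning from positive and unlabeled data," *NeurIPS*, 2014.

[17] W. S. Lee and B. Liu, "Learning with positive and unlabeled examples using weighted logistic regression," *ICML*, 2003.

[18] F. Mansouri and S. Ben-David, "Learning from positive and unlabeled examples – Finite size sample bounds," arXiv:2507.07354, 2025.

[19] R. Tachet des Combes, H. Zhao, Y.-X. Wang, and G. Gordon, "Domain adaptation with conditional distribution matching and generalized label shift," *NeurIPS*, 2020.

[20] H. Chen, F. Liu, Y. Wang, L. Zhao, and H. Wu, "A variational approach for learning from positive and unlabeled data," *NeurIPS*, 2020. arXiv:1906.00642.

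[21] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM: Probab. Statist.*, vol. 9, 2005.

[22] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.
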